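\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{innerthm}{Theorem}
\newenvironment{thm}[1]{\renewcommand\theinnerthm{#1}\innerthm}{\endinnerthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mask}{mask}
\DeclareMathOperator{\cover}{cover}
\DeclareMathOperator{\Regret}{Regret}

\title{Learning Input-Dependent Dynamical Systems\\ via Iterated Spectral Filtering}
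\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral filtering learns a symmetric linear dynamical system at a cost that depends on neither its hidden dimension nor its spectral gap. We show that this remains possible when the input chooses the transition at every step from $V$ dense symmetric matrices, which need not commute. If their decay rates agree up to a factor $\kappa$, then $V^{O(\sqrt\kappa\log(2\kappa/\eps))}$ training sequences suffice for agnostic learning to error $\eps$, in time polynomial in the size of the sample. This number is independent of the hidden dimension, the spectral gap and the sequence length. For large alphabets its exponent is optimal up to a constant. We also prove a regret bound on adversarial sequences, and a qualitative extension to nonlinear recurrences with symmetric Jacobians. All three upper bounds come from replacing the recurrence by a few rounds of filtering, interleaved with memoryless maps.
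\end{abstract}

\section{Introduction}

In a linear dynamical system (LDS), the same matrix acts on the hidden state at every step. Many models instead let the input choose this matrix. Examples include the switched and bilinear systems of control theory, diffusions with controlled conductances, and the selective recurrent layers of recent language models \cite{GD23,YKH25}. Their output is a nonlinear function of the input history, and it can depend on the arbitrarily distant past.

For a fixed symmetric transition matrix, Hazan, Singh and Zhang \cite{HSZ17} showed that long memory is no obstacle to learning. A few fixed convolutions linearize the whole class, whatever the hidden dimension and however close the eigenvalues are to $1$. They observed that the method seemed to tolerate nonlinear dynamics, and hoped that it would reach more general classes.

Their argument begins by diagonalizing the transition matrix. Once the input chooses among matrices that do not commute, there is no common eigenbasis and no impulse response. The effect of an input $i$ steps ago is governed by one of exponentially many matrix products. Without a spectral gap, none of these products can be discarded.

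We show that learning independent of dimension and memory is possible nonetheless. We treat the entire trajectory as the fixed point of a map that first filters a signal and then transforms each time step separately. This map contracts even when the dynamics barely do. A few iterations of it give a shallow network, and we show how to learn such networks by convex optimization at any width.

\subsection{Our contributions}

At time $t$ the input consists of a token $s_t\in[V]$ and a vector $x_t$. We consider the predictors
\begin{equation}\label{eq:system}
h_{t+1}=A_{s_t}h_t+B_{s_t}x_t,\qquad y^\Theta_t=C_{s_t}h_t+D_{s_t}x_t,\qquad h_1=0,
\end{equation}
where $\Theta$ denotes the parameters and each $A_s$ is symmetric. We assume that the token changes the rate of decay by at most a factor $\kappa$:
\[
\kappa^{-1}L\preceq I-A_s\preceq L\qquad\text{for all $s$ and some unknown }0\preceq L\preceq I.
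\]
The eigenvalues of $L$ may be arbitrarily small, and the matrices $A_s$ may couple all time scales. Section~\ref{sec:systems} gives the normalization of $B,C,D$.

\begin{thm}{1}[Online prediction; informal]
On every bounded sequence of length $T$, Algorithm~\ref{alg:online} runs in polynomial time and has regret
\[
O\Big(\kappa\,T^{\,1-c/(\sqrt\kappa\,\log(V\log\log T))}\Big)
\]
against all such systems, of every hidden dimension. Here $c>0$ is an absolute constant.
\end{thm}

In the statistical setting, the sequence length disappears from the bound.

\begin{thm}{2}[Batch learning; informal]
For every distribution over bounded sequences, Algorithm~\ref{alg:batch} comes within $\eps$ of the mean squared error of the best such system, using
\[
N=V^{O(\sqrt\kappa\,\log(2\kappa/\eps))}
\]
training sequences and time polynomial in their total size.
\end{thm}

For fixed $V$ and $\kappa$, this number is polynomial in $1/\eps$. The dependence of the exponent on $V$ and $\kappa$ is necessary.

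\begin{thm}{3}[Lower bound; informal]
For $\kappa\ge4$ and $V\ge64\kappa$, every online algorithm has regret $\tilde\Omega(T^{1-O(1/(\sqrt\kappa\log V))})$. For small $\eps$, every batch learner needs $V^{\Omega(\sqrt\kappa\log(1/\eps))}$ sequences.
\end{thm}

In this range, the sample complexity is therefore $V^{\Theta(\sqrt\kappa\log(1/\eps))}$. This is the size of a table indexed by $\Theta(\sqrt\kappa\log(1/\eps))$ tokens, although the systems have unbounded memory.

The same fixed point equation applies when the transition also depends on the hidden state.

\begin{thm}{4}[Nonlinear dynamics; informal]
Consider token-driven nonlinear recurrences whose Jacobians satisfy the condition imposed on $A_s$. On any input sequence, the output is $\eps$-close to a function of the tokens at $J$ fixed lags, where $J$ depends only on $\eps,\kappa,V$. For fixed $\eps,\kappa,V$, regret $\eps T+O(\log T)$ is achievable in polynomial time.
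\end{thm}

This class contains the recurrent networks $h_{t+1}=h_t-W^\top\sigma(Wh_t+b_{s_t})$ of any width, where $\op W\le1$, $\norm{b_s}\le1$, $\sigma(0)=0$, and $\sigma'$ is continuous with values in $[1/\kappa,1]$. Theorem~4 is only qualitative, since our bound on $J$ is a tower of exponentials.

\subsection{Related work}

Spectral filtering was extended to asymmetric transitions in \cite{HLSZZ18}. Marsden and Hazan \cite{MH26} obtain dimension-free regret for spectra that avoid a wedge around the negative axis. These results concern time-invariant systems. Dogariu, Brahmbhatt and Hazan \cite{DBH25} treat nonlinear systems without inputs, with a bound that depends on an observability constant of the system.

For switched and bilinear systems with hidden state, the identification results of \cite{SRD19,SJFD25} assume random inputs and a stability condition. The length-independent generalization bound of \cite{RGPBD24} also rests on stability. For selective state-space models, there are analyses of expressivity through iterated integrals \cite{COWSL24}, of training on structured data \cite{SLZWZ26}, and of distribution-dependent risk \cite{Sel26}. Miller and Hardt \cite{MH19} approximate contractive recurrent networks by feedforward ones, using a window that grows with the inverse gap. Sharan et al.\ \cite{SKLV18} predict hidden Markov models from a window that grows with the logarithm of the number of states. We know of no earlier efficient, distribution-free guarantee for non-commuting transitions that is independent of both the hidden dimension and the gap.

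Several of our tools are borrowed. The fixed point iteration is Peaceman--Rachford splitting \cite{LM79}, written in the wave variables of Fettweis \cite{Fet86}. Its square-root rate appears in the work of Eyre and Milton \cite{EM99}, and splitting over whole trajectories is used in \cite{CS24}. Improper learning through a kernel follows \cite{SSS11}. Our semidefinite program tracks Gram matrices, as Barnum, Saks and Szegedy \cite{BSS03} do for quantum query algorithms. Lemma~\ref{lem:maximal} is a case of the noncommutative maximal ergodic theorem of Junge and Xu \cite{JX07}; we include a short proof by the classical $TT^*$ method. The lower bound uses the Zeno effect for repeated projections \cite{MS77}.

\section{Preliminaries}

We write $\norm\cdot$ for the Euclidean and Frobenius norms, $\op\cdot$ for the operator norm, and $\oplus$ for concatenation of vectors. Logarithms are natural unless a base is shown. Throughout, $V\ge2$, $\kappa\ge1$ and $T\ge16$.

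A \emph{signal} $u=(u_1,\dots,u_T)$ is identified with the matrix whose rows are the vectors $u_t$. Thus $\norm u^2=\sum_t\norm{u_t}^2$, and the columns of $u$ are scalar signals. We set $u_t=0$ for $t\le0$.

\subsection{Input-dependent symmetric systems}\label{sec:systems}

\begin{definition}\label{def:class}
The class $\Hcal_\kappa$ consists of the systems \eqref{eq:system}, of any finite hidden dimension $d$, for which there is a symmetric matrix $0\preceq L\preceq I$ such that, for every $s\in[V]$:
\begin{enumerate}
\item[(i)] $A_s$ is symmetric and $\kappa^{-1}L\preceq I-A_s\preceq L$;
\item[(ii)] $B_s=L^{1/2}\bar B_s$ and $C_s=\bar C_sL^{1/2}$, where $\norm{\bar B_s}$, $\op{\bar C_s}$ and $\norm{D_s}$ are at most $1$.
\end{enumerate}
\end{definition}

By (i), we can write $I-A_s=L^{1/2}Q_sL^{1/2}$ with $\kappa^{-1}I\preceq Q_s\preceq I$. In the coordinates $v_t=L^{1/2}h_t$, the system becomes
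\begin{equation}\label{eq:v}
v_{t+1}=v_t-L\,(Q_{s_t}v_t-\bar B_{s_t}x_t),\qquad y_t^\Theta=\bar C_{s_t}v_t+D_{s_t}x_t.
\end{equation}
After an orthogonal change of basis, we may assume that $L$ is diagonal. The matrices $Q_s$ remain dense.

Condition (ii) extends the normalization of \cite{HSZ17}. If the matrices do not depend on the token and $L=I-A$, the impulse response is $\bar C(I-A)A^{i-1}\bar B$. Up to sign, this is the differenced impulse response with which that paper predicts $y_t-y_{t-1}$.

Diagonal matrices $Q_s$ give gated moving averages with arbitrary time scales. For a non-commuting example, let $I-A_s$ be the Laplacian of an unknown graph whose edge weights the token varies within a factor $\kappa$. Another is a direct sum of delta-rule blocks $(1-\lambda)I-\beta_sk_sk_s^\top$, with unit vectors $k_s$ and $0\le\beta_s\le(\kappa-1)\lambda$. Each block may have its own forgetting rate $\lambda\le1/\kappa$.

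\subsection{Regret and excess risk}

We assume that $x_t\in\R^n$ and $y_t\in\R^m$ have norm at most $1$. The data are otherwise arbitrary. An online learner sees $(s_t,x_t)$, predicts $\hat y_t$, and then sees $y_t$. Its regret is
\[
\Regret(T)=\norm{\hat y-y}^2-\inf_{\Theta\in\Hcal_\kappa}\norm{y^\Theta-y}^2.
\]
Our online learners predict in the unit ball, so their loss is at most $4T$. Only comparators with loss at most $4T$ therefore matter. For those, and for $\eps\le1$,
\begin{equation}\label{eq:transfer}
\norm{\tilde y-y^\Theta}\le\eps\sqrt T\quad\Longrightarrow\quad\norm{\tilde y-y}^2\le\norm{y^\Theta-y}^2+5\eps T.
\end{equation}
In the batch setting, whole sequences are drawn independently from a distribution. The \emph{risk} of a predictor is $\E\norm{\hat y-y}^2/T$.

\subsection{Exponential filters}\label{sec:filters}

For $\alpha\in[0,1]$ and $i\ge1$, let $\mu_\alpha(i)=(1-\alpha)\alpha^{i-1}$. The Hankel matrix of \cite{HSZ17} is the second moment matrix of this family. Let $G_\alpha\in\R^{T\times T}$ be the convolution $(G_\alpha u)_t=\sum_{i\ge1}\mu_\alpha(i)u_{t-i}$. Its transfer function is
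\[
g_\alpha(z)=\frac{(1-\alpha)z}{1-\alpha z}\quad(\alpha<1),\qquad g_1=0.
\]
By Parseval's identity, the operator norm of a convolution is at most the maximum modulus of its transfer function on $|z|=1$. In particular, $\op{G_\alpha}\le1$. A \emph{filter bank} $\G$ applies some $G_{\alpha_l}$ to the $l$-th column of a signal.

\begin{lemma}\label{lem:filters}
Let $|z|=1$.
\begin{enumerate}
\item[(a)] The curve $\theta\mapsto g_{1-e^{-\theta}}(z)$ on $[0,\infty)$ is $3$-Lipschitz and has length at most $\pi/2$.
\item[(b)] If $0\le\rho\le\alpha\le1$, then $|(1+\rho)g_\alpha(z)-\rho|\le1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:filters}. Given a resolution $\eta\in(0,1]$, put $\tmax=\log(T/\eta)$ and $\bar r=\lceil\log_2(3\tmax/\eta)\rceil$. Define the grid
\[
\Acal=\{1\}\cup\{1-e^{-i\tmax/2^{\bar r}}:1\le i\le2^{\bar r}\}.
\]
Rounding $\alpha$ up to $\Acal$ changes $G_\alpha$ by at most $\eta$ in operator norm. If $\alpha\le1-e^{-\tmax}$, this follows from (a). Otherwise $\alpha$ is rounded to $1$, and $\op{G_\alpha}\le T(1-\alpha)\le\eta$.

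\subsection{An improper class: filter networks}\label{sec:networks}

As a warmup, rewrite \eqref{eq:v} as
\begin{equation}\label{eq:warmup}
v=\G a,\qquad a_t=(I-Q_{s_t})v_t+\bar B_{s_t}x_t,
\end{equation}
where $\G$ has parameters $\alpha_l=1-L_{ll}$. The bank carries all the memory and has norm at most $1$. The second map is memoryless and contracts by $1-1/\kappa$. Alternating the two maps about $\kappa\log(\kappa/\eps)$ times therefore approximates the trajectory, for every $L$. This suggests the following hypothesis class.

\begin{definition}\label{def:network}
A \emph{filter network} of depth $k$, resolution $\eta$ and scale $R$ computes
\[
u^0_t=W^0x_t,\qquad u^j_t=W^j_{s_t}\big(u^{j-1}_t\oplus(\G^ju^{j-1})_t\big)\quad(1\le j\le k),
\]
and outputs $Ru^k$. The banks $\G^j$ have parameters in $\Acal$. The weights satisfy $\norm{W^0}\le1$ and $\op{W^j}\le1$, where $W^j=[W^j_1\ \cdots\ W^j_V]$. The widths are unrestricted.
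\end{definition}

These predictors are causal. On every input sequence, $\norm{u^j}\le2^{j/2}\sqrt T$.

\section{The iterated filtering algorithm}

Algorithm~\ref{alg:online} is online gradient descent \cite{Zin03} with a kernel built in $k$ rounds. Each round applies two operations to a $T\times T$ matrix.

The first operation filters. Write $G[\theta]=G_{1-e^{-\theta}}$. Define $\Fcal_0=\{I,G[\tmax]\}$ and, for $1\le r\le\bar r$,
\[
\Fcal_r=\big\{G[i\tmax/2^r]-G[(i+1)\tmax/2^r]:1\le i<2^r\big\}.
\]
Set $c_0=2$, $c_r=\min\{2,\sqrt{5\tmax/2^r}\}$ and $\Gamma=\sum_rc_r=O(1+\log\tmax)$. Then let
\[
\cover(K)=\Gamma\sum_{r=0}^{\bar r}\frac1{c_r}\sum_{F\in\Fcal_r}FKF^\top .
\]

The second operation compares tokens. Let $\Pi_s$ be the diagonal indicator matrix of the times at which $s_t=s$, and let
\[
\mask(Y)=\sum_s\Pi_sY\Pi_s.
\]
This sets to zero every entry whose two times carry different tokens.

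\begin{algorithm}
\caption{Online iterated filtering}\label{alg:online}
\begin{algorithmic}[1]
\STATE Input: horizon $T$, depth $k$, resolution $\eta$, step size $\gamma$.
\FOR{$t=1,\dots,T$}
\STATE Receive $(s_t,x_t)$, and set $K_0(i,i')=\ang{x_i,x_{i'}}$ for $i,i'\le t$.
\STATE For $j=1,\dots,k$, compute the leading $t\times t$ block of $K_j=\mask(\cover(K_{j-1}))$.
\STATE Set $z_t=\gamma\sum_{i<t}K_k(t,i)\,(y_i-\hat y_i)$.
\STATE Predict the projection $\hat y_t$ of $z_t$ onto the unit ball, and observe $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every filter is lower triangular, so line 4 uses only inputs already seen. The batch algorithm needs a different idea and appears in Appendix~\ref{app:batch}.

\section{Analysis}

\begin{thm}{1}[Online prediction]
There is an absolute constant $c>0$ with the following property. With the parameters chosen in Section~\ref{sec:regret}, Algorithm~\ref{alg:online} runs in time $\mathrm{poly}(T,n,m)$ and satisfies, on every sequence,
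\[
\Regret(T)\le24\,\kappa\,T^{\,1-c/(\sqrt\kappa\,\log(V\log\log T))}.
\]
\end{thm}

Section~\ref{sec:relax} shows that filter networks of small depth approximate $\Hcal_\kappa$. Section~\ref{sec:regret} shows that the algorithm competes with all such networks.

\subsection{Approximate relaxation via filter networks}\label{sec:relax}

\begin{thm}{5}[Relaxation]
Let $0<\eps\le1$, and set
\[
k=\lceil\sqrt\kappa\log(4\kappa/\eps)\rceil+1,\qquad\eta=\frac{\eps}{12\kappa^{3/2}},\qquad R=\sqrt\kappa\,(3\sqrt V)^{k+1}.
\]
For every $\Theta\in\Hcal_\kappa$ there is a filter network with these parameters whose output $\tilde y$ satisfies $\norm{\tilde y-y^\Theta}\le\eps\sqrt T$ on every input sequence.
\end{thm}

To improve the depth from $\kappa$ to $\sqrt\kappa$, we change variables in \eqref{eq:warmup}. From now on,
\[
p=\sqrt\kappa,\qquad\rho=1-1/p.
\]
We state this step for nonlinear dynamics, since Theorem~4 uses it too.

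\begin{lemma}\label{lem:split}
Let $0\preceq L\preceq I$ be diagonal. Let $f_t:\R^d\to\R$ be twice continuously differentiable, with $\kappa^{-1}I\preceq\nabla^2f_t\preceq I$ and $\norm{\nabla f_t(0)}\le1$. Suppose that
\[
v_1=0,\qquad v_{t+1}=v_t-L\nabla f_t(v_t).
\]
Let $\G$ be the bank with parameters $\alpha_l=1-L_{ll}/p$, and let $S=(1+\rho)\G-\rho I$. Then $\op S\le1$. Moreover, there are $\rho$-Lipschitz maps $\Psi_t$, each determined by $f_t$, and a signal $a$ such that
\[
v=\G a,\qquad a_t=\Psi_t\big((Sa)_t\big),\qquad\norm a\le2\kappa\sqrt T.
\]
\end{lemma}

\begin{proof}
Since $\alpha_l\ge\rho$, Lemma~\ref{lem:filters}(b) gives $\op S\le1$.

For $w\in\R^d$, the equation $\xi+(p-1)\nabla f_t(\xi)=w$ has a unique solution $\xi$, namely the minimizer of $\frac12\norm{\xi-w}^2+(p-1)f_t(\xi)$. Define
\[
\Psi_t(w)=\xi-p\nabla f_t(\xi).
\]
Put $a_t=v_t-p\nabla f_t(v_t)$. The recurrence becomes $v_{t+1}=(I-L/p)v_t+(L/p)a_t$, which says that $v=\G a$. Also,
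\[
v_t+(p-1)\nabla f_t(v_t)=(1+\rho)v_t-\rho a_t=(Sa)_t.
\]
Hence $a_t=\Psi_t((Sa)_t)$.

Now take $w,w'$ with solutions $\xi,\xi'$, and let $Q$ be the average of $\nabla^2f_t$ on the segment between $\xi$ and $\xi'$. Then
\[
\Psi_t(w)-\Psi_t(w')=(I-pQ)\big(I+(p-1)Q\big)^{-1}(w-w').
\]
The function $q\mapsto(1-pq)/(1+(p-1)q)$ is decreasing on $[p^{-2},1]$. It is at most $\rho$ at the left endpoint and equals $-\rho$ at the right endpoint. So $\Psi_t$ is $\rho$-Lipschitz.

Finally, $\Psi_t((p-1)\nabla f_t(0))=-p\nabla f_t(0)$, which gives $\norm{\Psi_t(0)}\le2p$. Therefore $\norm a\le2p\sqrt T+\rho\norm a$, and $\norm a\le2p^2\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
Apply Lemma~\ref{lem:split} to \eqref{eq:v}, where $\nabla f_t(v)=Q_{s_t}v-\bar B_{s_t}x_t$. Round the parameters of $\G$ up to $\Acal$, obtaining $\tilde\G$ and $\tilde S=(1+\rho)\tilde\G-\rho I$. The parameters are still at least $\rho$, so $\op{\tilde S}\le1$. Also $\op{S-\tilde S}\le2\eta$.

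Define $a^0=0$ and $a^{j+1}_t=\Psi_t((\tilde Sa^j)_t)$. Then
\[
\norm{a-a^{j+1}}\le\rho\norm{a-a^j}+2\eta\norm a.
\]
Summing the geometric series gives $\norm{a-a^{k-1}}\le(\rho^{k-1}+2\eta p)\norm a$. It follows that
\[
\norm{v-\tilde\G a^{k-1}}\le(\rho^{k-1}+3\eta p)\cdot2\kappa\sqrt T\le\eps\sqrt T.
\]
Thus $\tilde y_t=\bar C_{s_t}(\tilde\G a^{k-1})_t+D_{s_t}x_t$ has the required accuracy.

It remains to write $\tilde y$ as a network. Solving for $\xi$ gives $\Psi_t(w)=P_{s_t}w+E_{s_t}\bar B_{s_t}x_t$, where
\[
P_s=(I-pQ_s)\big(I+(p-1)Q_s\big)^{-1},\qquad E_s=(2p-1)\big(I+(p-1)Q_s\big)^{-1}.
\]
Here $\op{P_s}\le1$ and $\op{E_s}\le2p$. Let $\beta_t$ be the concatenation of $\bar B_sx_t$ and $D_sx_t$ over all $s$. For $0\le j<k$, let layer $j$ hold the signal $(a^j/2p)\oplus\beta$.

Layer $0$ is the image of $x_t$ under a matrix of Frobenius norm at most $\sqrt{2V}$. Each intermediate layer copies $\beta$ and computes, for the current token $s$,
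\[
\frac{a^{j+1}_t}{2p}=(1+\rho)P_s\frac{(\tilde\G a^j)_t}{2p}-\rho P_s\frac{a^j_t}{2p}+\frac{E_s}{2p}\bar B_sx_t.
\]
This map has operator norm at most $\sqrt{4+1+1+1}<3$. The output layer has operator norm at most $\sqrt{4p^2+1}\le3p$ for each token. Placing the $V$ token matrices side by side multiplies these bounds by at most $\sqrt V$. Dividing each layer by its bound gives admissible weights, and the product of the bounds is at most $R$.
\end{proof}

\subsection{From filter networks to low regret}\label{sec:regret}

For a positive semidefinite matrix $K=\Phi\Phi^\top$ and a signal $u$, let
\[
\norm u_K=\min\{\norm M:u=\Phi M\},
\]
with value $\infty$ if no such $M$ exists. When finite, its square equals $\tr(u^\top K^+u)$. So it does not depend on $\Phi$, and its square is additive over the columns of $u$. We use three further properties, each immediate from a suitable choice of factorization:
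\begin{itemize}
\item $\norm{uW^\top}_K\le\op W\norm u_K$;
\item $\norm{Fu}_Y\le\norm u_K$ whenever $FKF^\top\preceq Y$;
\item $\norm{\sum_su^{(s)}}^2_{\sum_sK_s}\le\sum_s\norm{u^{(s)}}^2_{K_s}$.
\end{itemize}

Say that $Y$ \emph{covers} $K$ if $Y\succeq K$ and $Y\succeq G_\alpha KG_\alpha^\top$ for all $\alpha\in\Acal$. A sequence of covers places all networks, of all widths, inside one ellipsoid.

\begin{lemma}\label{lem:ellipsoid}
Let $K_0=xx^\top$ and $K_j=\mask(Y_j)$, where $Y_j$ covers $K_{j-1}$. The output $\tilde y$ of every filter network satisfies
\[
\norm{\tilde y}_{K_k}\le R_M:=R\,(2V)^{k/2}.
\]
\end{lemma}

\begin{proof}
We have $\norm{u^0}_{K_0}\le\norm{W^0}\le1$. Let $b=u^{j-1}\oplus\G^ju^{j-1}$. The second property, applied to each column, gives $\norm b_{Y_j}^2\le2\norm{u^{j-1}}_{K_{j-1}}^2$. Since $u^j=\sum_s\Pi_sb(W^j_s)^\top$, the three properties give $\norm{u^j}^2_{K_j}\le V\norm b_{Y_j}^2$.
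\end{proof}

The next lemma uses the dyadic decomposition of Rademacher and Menshov, applied to time scales.

\begin{lemma}\label{lem:cover}
For $K\succeq0$, the matrix $\cover(K)$ covers $K$ and has trace at most $\Gamma^2\tr K$.
\end{lemma}

\begin{proof}
Let $1-e^{-\theta}\in\Acal$, and let $\theta_r$ be the least multiple of $\tmax/2^r$ that is at least $\theta$. Then
\[
G[\theta]=G[\tmax]+\sum_{r=1}^{\bar r}\big(G[\theta_r]-G[\theta_{r-1}]\big).
\]
So $I$ and each $G_\alpha$ with $\alpha\in\Acal$ have the form $\sum_rF_r$, with $F_r\in\Fcal_r\cup\{0\}$. By Cauchy--Schwarz,
\[
\Big(\sum_rF_r\Big)K\Big(\sum_rF_r\Big)^{\!\top}\preceq\Gamma\sum_rc_r^{-1}F_rKF_r^\top\preceq\cover(K).
\]

Fix $r\ge1$ and a point of the unit circle. By Lemma~\ref{lem:filters}(a), the moduli of the transfer functions of $\Fcal_r$ at that point sum to at most $\pi/2$, and each is at most $3\tmax/2^r$. Their squares therefore sum to at most $c_r^2$. The same bound is clear for $r=0$. Parseval's identity gives $\sum_{F\in\Fcal_r}F^\top F\preceq c_r^2I$, and the trace bound follows.
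\end{proof}

\begin{proof}[Proof of Theorem 1]
Fix $\eps\le1$ for now, and take $k,\eta,R$ from Theorem~5. Write $K_k=\Phi\Phi^\top$, where $\Phi$ has rows $\Phi_t$. Masking preserves the trace, so Lemma~\ref{lem:cover} gives $\sum_t\norm{\Phi_t}^2\le\Gamma^{2k}T$. By Lemma~\ref{lem:ellipsoid}, the network approximating a comparator has output $\tilde y_t=M^\top\Phi_t$ with $\norm M\le R_M$.

The algorithm computes $z_t=M_t^\top\Phi_t$, where $M_1=0$ and $M_{t+1}=M_t-\gamma\Phi_t(\hat y_t-y_t)^\top$. Since $y_t$ lies in the unit ball, the projection satisfies $\ang{\hat y_t-y_t,z_t-\hat y_t}\ge0$. Together with convexity, this gives
\begin{align*}
\norm{\hat y_t-y_t}^2-\norm{\tilde y_t-y_t}^2&\le2\ang{\hat y_t-y_t,z_t-\tilde y_t}\\
&\le\frac{\norm{M_t-M}^2-\norm{M_{t+1}-M}^2}{\gamma}+4\gamma\norm{\Phi_t}^2.
\end{align*}
Take $\gamma=R_M/(2\Gamma^k\sqrt T)$, sum over $t$, and apply \eqref{eq:transfer}. We obtain
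\begin{equation}\label{eq:tradeoff}
\Regret(T)\le5\eps T+4R_M\Gamma^k\sqrt T\le5\eps T+4(5V\Gamma)^{k+1}\sqrt{\kappa T}.
\end{equation}

Let $\Gamma_0=O(\log\log T)$ be an upper bound on $\Gamma$ over all $\eta\ge1/T$. Set
\[
\Lambda=\log(5V\Gamma_0)\ge2,\qquad\eps=4\kappa\,T^{-1/(16\sqrt\kappa\Lambda)}.
\]
We claim that the regret is at most $6\eps T$. If $\eps>1$, predicting zero achieves this.

Otherwise $\kappa\le T^{1/32}$, which implies $\eta\ge1/T$ and hence $\Gamma\le\Gamma_0$. Moreover, $\sqrt\kappa\log(4\kappa/\eps)=(\log T)/(16\Lambda)$ is at least $1$. Hence $k+1\le(\log T)/(4\Lambda)$, and $(5V\Gamma)^{k+1}\le T^{1/4}$. The last term of \eqref{eq:tradeoff} is then at most $4\sqrt\kappa\,T^{3/4}\le\eps T$, which proves the claim.

Finally, $\Lambda=O(\log(V\log\log T))$. There are $O(T\log T)$ filters and $O(\log T)$ layers, so the running time is polynomial.
\end{proof}

\section{A hard instance and a nonlinear extension}

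\subsection{A stack built from projections}

\begin{thm}{3}[Lower bound]
Let $\kappa\ge4$ and $V\ge64\kappa$. The following hold even for scalar, noiseless data generated by a system in $\Hcal_\kappa$.
\begin{enumerate}
\item[(a)] If $T$ is large enough in terms of $\kappa$, every online algorithm has, on some sequence, expected regret
\[
\Omega\Big(T^{\,1-72/(\sqrt\kappa\log V)}\big/(\sqrt\kappa\log T)\Big).
\]
\item[(b)] Let $\eps\le\min\{\eps_0,\kappa^{-2}\}$, where $\eps_0>0$ is an absolute constant. For a suitable $T$, every learner with expected excess risk at most $\eps$ on all distributions needs $V^{\Omega(\sqrt\kappa\log(1/\eps))}$ training sequences.
\end{enumerate}
\end{thm}

\begin{proof}
We build a system that pushes a word onto a stack, looks the word up in a hidden table, and pops it again. Set
\[
b=\lceil\sqrt\kappa\rceil,\qquad\phi=\frac\pi{2b},\qquad q=\Big\lfloor\frac{V-2}{2b+2}\Big\rfloor.
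\]
Since $2b+2\le4\sqrt\kappa\le\sqrt V/2$, we have $q\ge\sqrt V$. Fix $k\ge1$ and a table $\mathcal S\subseteq[q]^k$. The hidden space has an orthonormal basis $e_w$, indexed by the words $w$ over $[q]$ of length at most $k$. Take $L=I$, $x_t=1$ and $D_s=0$. There are three kinds of tokens.
\begin{itemize}
\item For $i\in[q]$, $\chi\in\{0,1\}$ and $0\le j\le b$, the token $(i,\chi,j)$ has $A=(1-1/\kappa)P$. Here $P$ projects onto the span of the vectors
\[
\cos(j\phi)\,e_w+\sin(j\phi)\,e_{wi},\qquad|w|<k,\quad|w|\equiv\chi\pmod2.
\]
Different words $w$ involve disjoint pairs of coordinates.
\item The token $?$ has $A=(1-1/\kappa)P$, where $P$ projects onto $\mathrm{span}\{e_w:w\in\mathcal S\}$.
\item The token $\#$ has $A=0$ and $B=C^\top=e_\emptyset$.
\end{itemize}
All other matrices $B_s,C_s$ are zero, and unused tokens have $A_s=0$. This system lies in $\Hcal_\kappa$, and its outputs lie in $[-1,1]$.

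Let $\chi$ be the parity of $|w|$. The tokens $(i,\chi,1),\dots,(i,\chi,b)$ take $e_w$ to a multiple of $e_{wi}$. The tokens $(i,\chi,b-1),\dots,(i,\chi,0)$ take $e_{wi}$ to a multiple of $e_w$. Each of these steps multiplies the amplitude by $(1-1/\kappa)\cos\phi$.

The \emph{episode} for $w\in[q]^k$ consists of $\#$, the tokens that push $w$, then $?$, the tokens that pop $w$, and $\#$ again. Its length is $T_0=2kb+3$. Only its last output depends on $\mathcal S$. That output equals $\Delta\cdot\mathbf 1[w\in\mathcal S]$, where
\[
\Delta=(1-1/\kappa)^{2kb+1}(\cos\phi)^{2kb}\ge e^{-18k/\sqrt\kappa}.
\]
Here we used $1-1/\kappa\ge e^{-2/\kappa}$, $\cos\phi\ge e^{-\phi^2}\ge e^{-2.5/\kappa}$, and $2kb+1\le4k\sqrt\kappa$.

Choose $\mathcal S$ uniformly at random. On the episode of a word it has not seen, any learner has expected loss at least $\Delta^2/4$. The true system has loss zero.

For (a), take $k=\lceil\log T/\log q\rceil\le1+2\log T/\log V$. Present $\lfloor T/T_0\rfloor$ distinct words and pad with $\#$. The expected regret is $\Omega(T\Delta^2/T_0)$, and $T_0=O(\sqrt\kappa\log T)$.

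For (b), take $k=\lfloor\sqrt\kappa\log(1/\eps)/100\rfloor$ and $T=T_0\le\kappa\log(1/\eps)$. Let each sequence be the episode of a uniformly random word. With at most $q^k/2$ training sequences, the test word is unseen with probability at least $1/2$. The expected excess risk is then at least
\[
\frac{\Delta^2}{8T_0}\ge\frac{\eps^{0.86}}{8\log(1/\eps)}>\eps
\]
for small enough $\eps_0$. In both parts, some fixed table attains the average over $\mathcal S$.
\end{proof}

\subsection{Gradient recurrences: a nonlinear class}

We now replace \eqref{eq:v} by
\begin{equation}\label{eq:nonlinear}
v_1=0,\qquad v_{t+1}=v_t-L\nabla f_{s_t}(v_t),\qquad y^\Theta_t=\psi_{s_t}(v_t).
\end{equation}
Here $0\preceq L\preceq I$, each $f_s$ satisfies the assumptions of Lemma~\ref{lem:split}, and each $\psi_s:\R^d\to\R^m$ is $1$-Lipschitz. The dimension $d$ is arbitrary. The recurrent networks of the introduction have this form, with $v_t=Wh_t$ and $L=WW^\top$. For $t\le0$, let $s_t$ be a special blank symbol.

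\begin{thm}{4}[Nonlinear dynamics]
For all $\eps\in(0,1]$, $\kappa$ and $V$, there is a number $J=J(\eps,\kappa,V)$ with the following properties.
\begin{enumerate}
\item[(a)] For every $T$, every system \eqref{eq:nonlinear} and every token sequence, there are a set $\Jcal\subseteq\{0,\dots,T-1\}$ of at most $J$ lags and a function $F$ such that
\[
\sum_{t=1}^T\big\lVert y_t^\Theta-F\big((s_{t-i})_{i\in\Jcal}\big)\big\rVert^2\le\eps^2T.
\]
\item[(b)] An online algorithm running in time $\mathrm{poly}(m)\,T^{O(J)}$ has regret at most $5\eps T+O((V+1)^J\log T)$ against all systems \eqref{eq:nonlinear}.
\end{enumerate}
\end{thm}

The lags may be arbitrarily long. Only their number is bounded. The proof, in Appendix~\ref{app:nonlinear}, runs the iteration of Lemma~\ref{lem:split} and replaces each filter bank by a bounded number of delays.

\section{Conclusion}

Learning without dependence on the hidden dimension or the spectral gap requires neither time invariance nor a common eigenbasis. Symmetric transitions with comparable decay rates suffice, and for large alphabets we have determined the exponent of the sample complexity up to a constant.

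Three gaps remain. The lower bound assumes $V\ge64\kappa$, so smaller alphabets may allow a better dependence on $\kappa$. The online exponents match only when also $V\ge\log\log T$. Finally, we do not know the correct dependence on $\eps$ for nonlinear recurrences.

\appendix

\section*{Guide to the Appendix}
\begin{itemize}
\item Appendix~\ref{app:batch} gives the batch algorithm and proves Theorem~2.
\item Appendix~\ref{app:variants} extends both algorithms to continuous gates.
\item Appendix~\ref{app:nonlinear} proves Theorem~4.
\item Appendix~\ref{app:filters} proves the facts about exponential filters used elsewhere, including the maximal inequality.
\end{itemize}

\section{The batch algorithm}\label{app:batch}

We stack the $N$ training sequences, so that signals have $NT$ rows and $G_\alpha$ acts on each sequence separately. Lemma~\ref{lem:ellipsoid} holds for stacked signals, with the same proof.

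Algorithm~\ref{alg:batch} minimizes the empirical risk over filter networks of all widths. This problem is not convex in the weights, but it is convex in the Gram matrices of the layers.

\begin{algorithm}
\caption{Batch training of a filter network}\label{alg:batch}
\begin{algorithmic}[1]
\STATE Input: stacked data $(s,x,y)$, depth $k$, resolution $\eta$, scale $R$.
\STATE Take variables $u\in\R^{NT\times m}$, $P\succeq0$, and $X_{j,\alpha}\succeq0$ for $0\le j<k$ and $\alpha\in\Acal$. Write
\[
Z_0=xPx^\top,\qquad Z_{j+1}=\mask\Big(\sum_\alpha\big(X_{j,\alpha}+G_\alpha X_{j,\alpha}G_\alpha^\top\big)\Big).
\]
\STATE Minimize $\norm{Ru-y}^2$ subject to
\[
\tr P\le1,\qquad\sum_\alpha X_{j,\alpha}\preceq Z_j\quad(0\le j<k),\qquad uu^\top\preceq Z_k.
\]
\STATE Return the network given by Lemma~\ref{lem:sdp}.
\end{algorithmic}
\end{algorithm}

\begin{thm}{2}[Batch learning]
There is an absolute constant $C$ with the following property. Let $\eps,\delta\in(0,1)$, and draw
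\[
N\ge V^{C\sqrt\kappa\log(2\kappa/\eps)}\log(2/\delta)
\]
independent sequences from any distribution. Run Algorithm~\ref{alg:batch} with the parameters of Theorem~5 for accuracy $\eps/6$. It takes time $\mathrm{poly}(N,T,n,m)$. With probability at least $1-\delta$, it returns a causal predictor whose risk exceeds the infimum over $\Hcal_\kappa$ by at most $\eps$.
\end{thm}

\subsection{Training is a semidefinite program}

\begin{lemma}\label{lem:sdp}
The feasible values of $u$ in Algorithm~\ref{alg:batch} are exactly the signals $u^k$ that filter networks compute on the sample. Such a network can be recovered from a feasible point in polynomial time.
\end{lemma}

\begin{proof}
Recall that $bb^\top\preceq cc^\top$ holds if and only if $b=cO$ for some $\op O\le1$, in which case $O=c^+b$ is such a matrix.

For a signal $u^j$ and a bank $\G^{j+1}$, let $X_{j,\alpha}$ be the sum of the outer products of those columns of $u^j$ that the bank filters by $G_\alpha$. Let $z^j$ be the signal with rows
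\[
z^j_t=e_{s_t}\otimes\big(u^j_t\oplus(\G^{j+1}u^j)_t\big).
\]
Then $u^j(u^j)^\top=\sum_\alpha X_{j,\alpha}$ and $z^j(z^j)^\top=Z_{j+1}$. In a network, $u^{j+1}=z^j(W^{j+1})^\top$. So every network gives a feasible point, with $P=(W^0)^\top W^0$.

Conversely, take a feasible point. For $j<k$, form $u^j$ by placing the matrices $X_{j,\alpha}^{1/2}$ side by side, and let $\G^{j+1}$ apply $G_\alpha$ to the block with index $\alpha$. Put $u^k=u$. The constraints give $u^{j+1}=z^j(W^{j+1})^\top$ with $\op{W^{j+1}}\le1$. They also give $u^0=xP^{1/2}O$ with $\op O\le1$, so $W^0=(P^{1/2}O)^\top$ has Frobenius norm at most $1$.
\end{proof}

The last constraint of the program is a linear matrix inequality by the Schur complement. The feasible set is bounded, since $\tr Z_j\le2^jNT$.

An exact solution is not needed. Replace each upper bound $Z_j$ by $Z_j+\zeta I$, which gives the feasible set an interior. The ellipsoid method then solves the program to accuracy $\zeta$ in time polynomial in its size and $\log(1/\zeta)$. In the recovery step, append the columns $\sqrt\zeta I$ to $c$. This gives admissible weights and an error of norm at most $\sqrt{\zeta NT}$ in each layer. Later layers amplify this error by at most $2^{k/2}$. We choose $\zeta$ so that the empirical risk of the recovered network is within $\eps/4$ of the minimum.

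\subsection{Generalization without the sequence length}

The online cover multiplies the trace by a factor $O((\log\log T)^2)$. If the cover may depend on the whole sample and we measure it in Frobenius norm, a constant factor suffices.

\begin{lemma}[Maximal inequality]\label{lem:maximal}
Every positive semidefinite $K\in\R^{NT\times NT}$ has a cover $Y$ with $\norm Y\le3\norm K$.
\end{lemma}

We prove this in Appendix~\ref{app:filters}.

\begin{lemma}\label{lem:rademacher}
Let $R\ge1$, and let $\sigma_1,\dots,\sigma_N$ be independent random signs. Write $y^{(i)}$ and $\tilde y^{(i)}$ for the responses and the network output on sequence $i$. For every sample,
\[
\E_\sigma\sup_{\mathrm{networks}}\frac1{NT}\sum_{i=1}^N\sigma_i\norm{\tilde y^{(i)}-y^{(i)}}^2\le5\cdot3^kR_M^2\,N^{-1/5}.
\]
\end{lemma}

\begin{proof}
Use the covers of Lemma~\ref{lem:maximal} in Lemma~\ref{lem:ellipsoid}. Masking does not increase the Frobenius norm, so $K=K_k$ satisfies $\norm K\le3^kNT$.

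Let $\Phi^{(i)}$ consist of the rows of $K^{1/2}$ for sequence $i$, and put $H_i=(\Phi^{(i)})^\top\Phi^{(i)}$. Then $\sum_iH_i=K$. Also, $\op{H_i}$ is the operator norm of the $i$-th diagonal block of $K$, so
\[
\sum_i\op{H_i}^2\le\norm K^2.
\]
Every network has $\tilde y^{(i)}=\Phi^{(i)}M$ for a single matrix $M$ with $\norm M\le R_M$. Expand the squared loss. The terms $\sigma_i\norm{y^{(i)}}^2$ have mean zero.

For the cross terms, we use $\norm{y^{(i)}}^2\le T$ to get
\[
\E\sup_M\Big|\sum_i\sigma_i\ang{\Phi^{(i)}M,y^{(i)}}\Big|\le R_M\Big(T\sum_i\op{H_i}\Big)^{1/2}\le3^{k/2}R_MN^{3/4}T.
\]

For the quadratic terms, call $i$ \emph{heavy} if $\op{H_i}>\tau:=3^kN^{3/5}T$. At most $N^{4/5}$ indices are heavy. Every network has $\norm{\tilde y^{(i)}}^2\le R^22^kT\le R_M^2T$, so the heavy indices contribute at most $R_M^2N^{4/5}T$.

The remaining indices contribute at most $R_M^2\op{\sum'\sigma_iH_i}$, where the prime restricts the sum to them. Expand the fourth power and use $\tr(H_iH_jH_iH_j)\le\tr(H_i^2H_j^2)$. Since $\sum'H_i^2\preceq\tau K$, we obtain
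\[
\E\tr\Big({\sum}'\sigma_iH_i\Big)^4\le3\tr\Big({\sum}'H_i^2\Big)^2\le3\tau^2\norm K^2.
\]
Hence $\E\op{\sum'\sigma_iH_i}\le2\cdot3^kN^{4/5}T$. Add these contributions, counting the cross terms twice, and divide by $NT$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The mean squared error of any network on any sequence lies in $[0,4R_M^2]$. We combine Lemma~\ref{lem:rademacher} with symmetrization and the bounded differences inequality (see \cite{BM02}). With probability at least $1-\delta$, the risk and the empirical risk of every network differ by at most
\[
10\cdot3^kR_M^2N^{-1/5}+4R_M^2\sqrt{\log(2/\delta)/(2N)}.
\]
Both $3^kR_M^2$ and $1/\eps$ are at most $V^{O(\sqrt\kappa\log(2\kappa/\eps))}$. For large enough $C$, the difference is therefore at most $\eps/8$. The returned network then has risk within $\eps/2$ of the infimum over all networks.

The zero system has risk at most $1$, so it suffices to consider systems with risk at most $1$. By Theorem~5 and the triangle inequality, each such system has a network whose risk is larger by at most $2(\eps/6)+(\eps/6)^2\le\eps/2$.

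Finally, $|\Acal|=O(\eta^{-1}\log(T/\eta))$, so the program has size $\mathrm{poly}(N,T,n,m)$.
\end{proof}

\section{A variant with continuous gates}\label{app:variants}

Suppose the token is replaced by a probability vector $\pi_t$ on $[V]$, and each matrix in \eqref{eq:system} by its average under $\pi_t$. This describes bilinear systems whose controls lie in a polytope with $V$ vertices. Theorems~1 and~2 remain true with $\kappa$ in place of $\sqrt\kappa$ in the exponents, up to changes in the absolute constants.

To see this, average the network weights $W^j_s$ in the same way, and set $\Pi_s=\mathrm{diag}(\pi_t(s))$. Replace $e_{s_t}$ by $\pi_t$ in Lemma~\ref{lem:sdp}. Masking now multiplies entry $(t,t')$ by $\ang{\pi_t,\pi_{t'}}\in[0,1]$, so it still increases neither the trace nor the Frobenius norm. All the lemmas about networks are unchanged.

For the relaxation, iterate \eqref{eq:warmup}, whose memoryless map is linear in $\pi_t$. That map contracts by $1-1/\kappa$, so $\norm a\le\kappa\sqrt T$. The proof of Theorem~5 then applies with $k=\lceil\kappa\log(4\kappa/\eps)\rceil+1$ and $\eta=\eps/(12\kappa^2)$.

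\section{Proof of the nonlinear theorem}\label{app:nonlinear}

Fix the token sequence. For a finite set $\Jcal$ of nonnegative lags containing $0$, let $\Ucal(\Jcal)$ be the space of scalar signals whose value at time $t$ is a function of $(s_{t-i})_{i\in\Jcal}$. Its dimension is at most $(V+1)^{|\Jcal|}$. Delaying such a signal by $i$ steps gives a function of the tokens at the lags $\Jcal+i$, because a blank at lag $i$ reveals that $t\le i$.

\begin{lemma}\label{lem:lags}
Let all columns of $u$ lie in $\Ucal(\Jcal)$, let $\G$ be any filter bank, and let $0<\delta\le1$. There are a set $\Jcal'\supseteq\Jcal$ and a signal $u'$ with columns in $\Ucal(\Jcal')$ such that
\[
\norm{\G u-u'}\le2\delta\norm u,\qquad|\Jcal'|=O\big(|\Jcal|\,(V+1)^{|\Jcal|}\,\delta^{-4}\big).
\]
\end{lemma}

\begin{proof}
Columns with $\alpha_l=1$ are mapped to zero and can be ignored. We first reduce the number of distinct filters.

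Let $b_1,\dots,b_D$ be an orthonormal basis of $\Ucal(\Jcal)$, and put $\hat b_i(z)=\sum_tb_i(t)z^t$. Let $\ell_\alpha(z)$ be the length of the curve $\beta\mapsto g_\beta(z)$ on $[0,\alpha]$. With $z$ uniform on the unit circle, define
\[
\Upsilon(\alpha)=\sum_{i=1}^D\E_z\big[\ell_\alpha(z)\,|\hat b_i(z)|^2\big].
\]
By Lemma~\ref{lem:filters}(a), $\Upsilon$ is nondecreasing with values in $[0,\pi D/2]$. For $\alpha\le\beta$ we have $|g_\alpha-g_\beta|^2\le2(\ell_\beta-\ell_\alpha)$. Parseval's identity therefore gives
\[
\sum_i\norm{(G_\alpha-G_\beta)b_i}^2\le2\big(\Upsilon(\beta)-\Upsilon(\alpha)\big).
\]
Group the parameters $\alpha_l$ by the value of $\lfloor2\Upsilon(\alpha_l)/\delta^2\rfloor$. There are at most $\pi D/\delta^2+1$ groups. Two filters in the same group differ by at most $\delta$ in operator norm on $\Ucal(\Jcal)$. Replacing each parameter by a representative of its group thus changes $\G u$ by at most $\delta\norm u$.

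For each representative $\beta$, draw $\lceil\delta^{-2}\rceil$ independent lags from the probability distribution $\mu_\beta$. Replace $G_\beta$ by the average of the corresponding delays. This average is unbiased, and delays do not increase norms. So the expected squared error, summed over the columns, is at most $\delta^2\norm u^2$. Fix an outcome that achieves this bound. Let $\Jcal'$ be the union of $\Jcal$ and its translates by all the sampled lags.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Diagonalize $L$ and take $\G,\Psi_t,a$ from Lemma~\ref{lem:split}. The map $\Psi_t$ depends only on $s_t$. Set
\[
k=\lceil2p\log(4\kappa/\eps)\rceil,\qquad\delta=\eps/(56\kappa^{3/2}).
\]
Start from $a^0=0$ and $\Jcal_0=\{0\}$. Given $a^j$ with columns in $\Ucal(\Jcal_j)$, Lemma~\ref{lem:lags} provides a set $\Jcal_{j+1}$ and a signal $v^j$ with $\norm{v^j-\G a^j}\le2\delta\norm{a^j}$. Define
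\[
a^{j+1}_t=\Psi_t\big((1+\rho)v^j_t-\rho a^j_t\big).
\]
Both $v^j$ and $a^{j+1}$ have columns in $\Ucal(\Jcal_{j+1})$.

The errors $\Delta_j=\norm{a-a^j}$ satisfy
\[
\Delta_{j+1}\le\rho\Delta_j+4\delta(\norm a+\Delta_j)\le\Big(1-\frac1{2p}\Big)\Delta_j+4\delta\norm a.
\]
Hence $\Delta_k\le(e^{-k/2p}+8p\delta)\norm a\le2\norm a$. It follows that
\[
\norm{v-v^k}\le\Delta_k+6\delta\norm a\le(e^{-k/2p}+14p\delta)\cdot2\kappa\sqrt T\le\eps\sqrt T.
\]
The prediction $\psi_{s_t}(v^k_t)$ is a function of the tokens at the lags $\Jcal_{k+1}$. Lags of at least $T$ always read a blank and can be dropped. The size of $\Jcal_{k+1}$ is bounded by $k+1$ applications of the estimate in Lemma~\ref{lem:lags}, which involves only $\eps,\kappa,V$. This proves (a).

For (b), create one expert for each set of at most $J$ lags. The expert predicts the mean of the earlier responses that occurred with the same tokens at those lags, or zero if there are none. Predicting the running mean has regret $O(\log T)$ against the best constant \cite[Section 3.2]{CL06}. So each expert has regret $O((V+1)^J\log T)$ against every function of its lags.

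The squared loss on the unit ball is $\frac18$-exp-concave. Exponential weights over the $T^{O(J)}$ experts therefore adds $O(J\log T)$ to the regret \cite[Section 3.3]{CL06}. Part (a) and \eqref{eq:transfer} complete the proof.
\end{proof}

\section{Properties of the exponential filters}\label{app:filters}

\begin{proof}[Proof of Lemma~\ref{lem:filters}]
(a) Put $\xi=1-z$ and $\tau=e^\theta-1$, so that $g_{1-e^{-\theta}}(z)=z/(1+\tau\xi)$. Since $\mathrm{Re}\,\xi\ge0$, the derivative in $\tau$ has modulus at most $|\xi|/(1+\tau^2|\xi|^2)$. Its integral over $\tau\ge0$ is at most $\pi/2$. Since $d\tau/d\theta=1+\tau$ and $|\xi|\le2$, the derivative in $\theta$ has modulus at most $2+\frac12$.

(b) The case $\alpha=1$ is immediate. Otherwise,
\[
|(1+\rho)g_\alpha(z)-\rho|^2=\left|\frac{(1+\rho-\alpha)z-\rho}{1-\alpha z}\right|^2=\frac{(1-\alpha)^2+\rho(1+\rho-\alpha)|1-z|^2}{(1-\alpha)^2+\alpha|1-z|^2}.
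\]
The inequality $\rho(1+\rho-\alpha)\le\alpha$ is equivalent to $\rho\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
We find a matrix $Y$ with $\norm Y\le2\norm K$ and $Y\succeq G_\alpha KG_\alpha^\top$ for all $\alpha\in\Acal\setminus\{1\}$. Then $Y+K$ is the required cover.

These constraints on $Y$ are strictly feasible. By convex duality, the least possible value of $\norm Y$ equals
\[
\sup\Big\{\Big\langle K,\sum_\alpha G_\alpha^\top Z_\alpha G_\alpha\Big\rangle:Z_\alpha\succeq0,\ \Big\lVert\sum_\alpha Z_\alpha\Big\rVert\le1\Big\}.
\]
It therefore suffices to show, for $Z_\alpha\succeq0$ and $Z=\sum_\alpha Z_\alpha$, that
\begin{equation}\label{eq:dual}
\Big\lVert\sum_\alpha G_\alpha^\top Z_\alpha G_\alpha\Big\rVert\le2\norm Z.
\end{equation}

Extend each $Z_\alpha$ by zeros to the index set $[N]\times\mathbb Z$. Let $U$ be the unitary operator that delays time by one step. Put
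\[
\nu_\alpha(i)=(1-\alpha)\alpha^i,\qquad H_\alpha=\sum_{i\ge0}\nu_\alpha(i)\,U^{-i}Z_\alpha U^i,\qquad H=\sum_\alpha H_\alpha.
\]
The matrix $G_\alpha$ is the compression of $U\sum_i\nu_\alpha(i)U^i$ to the indices $[N]\times[T]$. The quadratic form of $Z_\alpha$ is convex, so by Jensen's inequality $G_\alpha^\top Z_\alpha G_\alpha$ is at most the compression of $U^{-1}H_\alpha U$. The Frobenius norm is monotone on positive operators and does not increase under compression. Hence the left side of \eqref{eq:dual} is at most $\norm H$, which is finite.

Now expand
\[
\ang{H_\alpha,H_\beta}=\sum_{i,j\ge0}\nu_\alpha(i)\nu_\beta(j)\,\ang{U^{-(i-j)}Z_\alpha U^{i-j},Z_\beta}.
\]
Every term is nonnegative. Since $\nu_\alpha$ is nonincreasing and $\nu_\beta$ sums to one, we have $\sum_j\nu_\alpha(j+r)\nu_\beta(j)\le\nu_\alpha(r)$ for all $r\ge0$. The terms with $i\ge j$ therefore sum to at most $\ang{H_\alpha,Z_\beta}$. By symmetry, the terms with $i\le j$ sum to at most $\ang{Z_\alpha,H_\beta}$. Summing over $\alpha$ and $\beta$ gives
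\[
\norm H^2\le2\ang{H,Z}\le2\norm H\norm Z,
\]
which proves \eqref{eq:dual}.
\end{proof}

\end{document}
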